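\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A short correctness proof for the path algorithm of the Fused Lasso Signal Approximator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fused Lasso Signal Approximator smooths data on a graph with an $L_1$
penalty on the differences across edges. Hoefling's algorithm follows its
solution as the penalty grows, fusing sets of coefficients that meet and
splitting sets that fail a maximum flow test. In this paper, we give a short
proof of the result behind the algorithm: the fusions and splits come to an end,
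and the resulting sets determine the next linear piece of the path. The proof
uses only the subgradient equations and the max-flow min-cut theorem. It covers
all graphs, all ties and every order of the steps.
\end{abstract}

\section{Introduction}

The solution of the Lasso (see \citet{Tibshirani1996}) is piecewise linear in the
penalty parameter, so it can be computed one piece at a time (see
\citet{Efron2004}). The Fused Lasso of \citet{Tibshirani2005} also penalizes
differences between neighbors. With one observation $y_k$ at each node of a graph
$\mathcal G=(V,E)$, $V=\{1,\ldots,n\}$, it becomes the Fused Lasso Signal
Approximator (FLSA), the unique minimizer of
\[
\frac12\sum_{k\in V}(y_k-\beta_k)^2+\lambda_1\sum_{k\in V}|\beta_k|
+\lambda_2\sum_{\{k,l\}\in E}|\beta_k-\beta_l|.
\]

\citet{Hoefling2009} gave a path algorithm for this problem. His main result has
two parts. Theorem 3 says that valid sets of fused variables which pass a maximum
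flow test move linearly for a while. Proposition 1 says that repeated fusing and
splitting produces such sets. We prove both, and keep his numbering.

The first part is a verification. Our proof rests on the same idea as his, but
reduces the calculation to adding two equations and also checks the sign
conditions. The difficulty lies in the second part. Hoefling compares the flow
networks before and after a split, derives inequalities between the slopes of the
three sets involved, and concludes that the two pieces are not fused with each
other again. This leaves open longer cycles, in which a piece first fuses with a
third set. We replace the calculation by an extremal argument that excludes all
cycles at once. Given a cycle, we choose one cheapest cut of the graph. The number
of sets that straddle this cut never rises and at some step falls, which is
impossible in a cycle.

Several related results are known. \citet{Kirisits2019} give a short proof that
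the path is piecewise linear, and this also follows from the minmax formula of
\citet{Chatterjee2026}. \citet{Tibshirani2011} compute the path by a different,
dual algorithm. For the Lasso, \citet{Bringmann2018} resolve ties by solving a
nonnegative least squares problem. At a fixed penalty, \citet{Kumar2017} alternate
splits with exact isotonic regressions. These results do not address Hoefling's
fusion and splitting steps, and we know of no other proof that the steps stop.

Our argument borrows two ideas. The link between total variation problems and
minimum cuts with a threshold is found in \citet{Hochbaum2001} and
\citet{Chambolle2009}; a signed boundary count similar to ours appears in
\citet{Chatterjee2026}. Inequality (\ref{eq:split}) below is the basic step of the
decomposition algorithms of \citet{Fujishige1980} and \citet{Groenevelt1991}.

Section \ref{sec:one} recalls the one-dimensional case. Section \ref{sec:general}
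sets up the general case and states the results, and Section \ref{sec:conclusion}
discusses their scope. The proofs are in the Supplement.

\section{One-dimensional Fused Lasso Signal Approximator}\label{sec:one}

Two results of \citet{Friedman2007} underlie the algorithm on the chain
$1,2,\ldots,n$. Neither is used in our proof of the main result. The first holds
on any graph.

\begin{thm}
The solution for $(\lambda_1,\lambda_2)$ is obtained by applying
$x\mapsto\sign(x)(|x|-\lambda_1)^+$ to each coordinate of the solution for
$(0,\lambda_2)$.
\end{thm}

Like Hoefling, we therefore set $\lambda_1=0$. We write $\lambda$ for $\lambda_2$
and $\beta(\lambda)$ for the solution.

\begin{thm}\label{thm:chain}
On the chain, $\beta_k(\lambda_0)=\beta_{k+1}(\lambda_0)$ implies
$\beta_k(\lambda)=\beta_{k+1}(\lambda)$ for all $\lambda\ge\lambda_0$.
\end{thm}

The Supplement derives this from the general case in a few lines. On other graphs
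fused coefficients can separate again, and we turn to this next.

\section{General Fused Lasso Signal Approximator}\label{sec:general}

Fix $\lambda_0\ge0$ and write $\beta=\beta(\lambda_0)$. Each edge $\{k,l\}$ gives
two \emph{arcs}, $(k,l)$ and $(l,k)$, and sums over pairs of nodes run over arcs.
The arc $(k,l)$ \emph{leaves} $U\subseteq V$ if $k\in U$ and $l\notin U$.

\subsection{Sets of fused variables}

Consider a partition of $V$ into sets on which $\beta$ is constant. An arc is
\emph{inner} if its ends lie in the same set and \emph{outer} otherwise.

\begin{definition}[Hoefling]
The partition is \emph{valid} if its sets are connected and, for some
$\varepsilon>0$, we have $\beta_k(\lambda)\ne\beta_l(\lambda)$ for all outer arcs
$(k,l)$ and all $\lambda\in(\lambda_0,\lambda_0+\varepsilon)$.
\end{definition}

\subsection{Splitting and fusing sets of variables}

\subsubsection{Subgradient equations}

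A function $g$ on arcs is antisymmetric if $g_{kl}=-g_{lk}$, and we put
$(\dv g)_k=\sum_l g_{kl}$. The subgradient equations say that $x=\beta(\lambda)$
if and only if there is an antisymmetric $\sigma$ with
\begin{equation}\label{eq:kkt}
x+\dv\sigma=y,\qquad \sigma_{kl}\le\lambda\ \text{ on all arcs},\qquad
\sigma_{kl}=\lambda\ \text{ if }x_k>x_l.
\end{equation}
We call $\sigma$ a \emph{certificate}. Fix a certificate $\tau$ for $\beta$ at
$\lambda_0$. Besides the sets, the algorithm stores a sign on each outer arc.

\begin{definition}
A \emph{state} is a partition of $V$ into sets on which $\beta$ is constant,
together with antisymmetric signs $t_{kl}=\pm1$ on the outer arcs, such that
$t_{kl}=1$ implies $\beta_k\ge\beta_l$ and $\tau_{kl}=\lambda_0$. It is
\emph{valid} if the partition is valid and
$t_{kl}=\sign(\beta_k(\lambda)-\beta_l(\lambda))$ for $\lambda$ just above
$\lambda_0$.
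\end{definition}

For example, the level sets of $\beta$ with $t_{kl}=\sign(\beta_k-\beta_l)$ form a
state. Every valid partition, with the signs just above $\lambda_0$, is a valid
state. Hoefling uses this tacitly, and we check it at the end of Section
\ref{sec:proofprop}. The \emph{slope} of a set $F$ is
\[
d_F=-\frac1{|F|}\sum_{k\in F,\,l\notin F}t_{kl},
\]
and $d$ is the vector with $d_k=d_F$ for $k\in F$.

\subsubsection{The maximum flow problem}

Give each arc the weight
\[
a_{kl}=\begin{cases}
t_{kl}&\text{if it is outer},\\
1&\text{if it is inner and }\tau_{kl}=\lambda_0,\\
\infty&\text{if it is inner and }\tau_{kl}<\lambda_0.
\end{cases}
\]
Hoefling's network for a set $F$ consists of its inner arcs with capacities
$a_{kl}$, a source and a sink. With $p_k=-d_F-\sum_{l\notin F}t_{kl}$, each
$k\in F$ has an arc of capacity $p_k^+=\max(p_k,0)$ from the source and one of
capacity $p_k^-=\max(-p_k,0)$ to the sink. A flow is \emph{saturating} if it fills
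all source arcs. As $\sum_{k\in F}p_k=0$, it then fills all sink arcs too.

Let $f_{kl}$ be the net flow on inner arcs, and put $f_{kl}=t_{kl}$ on outer arcs.
A choice of saturating flows for all sets is then the same thing as an
antisymmetric $f$ with
\begin{equation}\label{eq:flow}
d+\dv f=0,\qquad f_{kl}\le a_{kl}\ \text{ on all arcs}.
\end{equation}

\subsubsection{The hitting time $h$ and violation time $v$}

Given such an $f$, and with $\min\emptyset=\infty$, let
\[
h=\lambda_0+\min_{t_{kl}=1,\ d_k<d_l}\frac{\beta_k-\beta_l}{d_l-d_k},\qquad
v=\lambda_0+\min_{f_{kl}>1}\frac{\lambda_0-\tau_{kl}}{f_{kl}-1}.
\]
Here $v>\lambda_0$, since $f_{kl}>1$ requires $a_{kl}=\infty$.

\begin{thm}\label{thm:main}
Suppose that every set of a state has a saturating flow, and let $f$ be as in
(\ref{eq:flow}). Then for all real $\lambda$ with
$\lambda_0\le\lambda\le\min(h,v)$,
\[
\beta(\lambda)=\beta+(\lambda-\lambda_0)d,\quad\text{with certificate}\quad
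\tau+(\lambda-\lambda_0)f.
\]
If the state is valid, then $\Delta=\min(h,v)-\lambda_0$ is positive.
\end{thm}

On outer arcs the certificate equals $\lambda t_{kl}$. For $\lambda_0>0$ this is
Hoefling's $\lambda\sign(\tau_{kl})$. For $\lambda_0=0$, where $\tau=0$, it is the
way his formula has to be read.

\subsubsection{Adapting the sets of fused variables}

Hoefling's procedure keeps $\lambda_0$, $\beta$ and $\tau$ fixed and repeats two
steps for as long as one of them applies.
\begin{description}
\item[Fusion.] If an arc $(k,l)$ from a set $F$ to a set $G$ has $t_{kl}=1$,
$\beta_k=\beta_l$ and $d_F\le d_G$, replace $F$ and $G$ by $F\cup G$.
\item[Split.] If $F$ has no saturating flow, take a maximum flow and let $R$ be the
nodes of $F$ reachable from the source in the residual network. Replace $F$ by $R$
and $S=F\setminus R$, with $t_{kl}=1$ on the arcs from $R$ to $S$.
\end{description}

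We describe both steps with one function. For $\theta\in\mathbb R$, define the
\emph{cost} of $U\subseteq V$ as
\[
H_\theta(U)=\theta|U|+\sum_{k\in U,\,l\notin U}a_{kl}.
\]
The weights of opposite outer arcs cancel, so for the sets $F$ of the state
\begin{equation}\label{eq:add}
H_\theta(U)=\sum_F H_\theta(U\cap F),\qquad H_\theta(F)=(\theta-d_F)|F|.
\end{equation}
In the network of $F$, the cut with $U\subseteq F$ on the source side has capacity
\[
\sum_{k\in F\setminus U}p_k^++\sum_{k\in U}p_k^-+\sum_{k\in U,\,l\in F\setminus U}a_{kl}
=\sum_{k\in F}p_k^++H_{d_F}(U).
\]
The max-flow min-cut theorem (see \citet{Ford1962}, Chapter I) states that the
value of a maximum flow is the least capacity of a cut, and that the nodes
reachable in its residual network form the smallest source side of a minimum cut.
Hence in a split
\begin{equation}\label{eq:R}
R\text{ is the smallest minimizer of }H_{d_F}\text{ among the subsets of }F,
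\end{equation}
and $H_{d_F}(R)<0$. It follows that $R\ne\emptyset,F$, and that every arc from $R$
to $S$ has $a_{kl}=1$ and $\tau_{kl}=\lambda_0$. So a split, like a fusion, yields
a state. The only weights that it changes are those of the arcs from $S$ to $R$.

\begin{prop}\label{prop:main}
Start from any state and perform fusions and splits in any order. The procedure
stops after finitely many steps. Once its sets are divided into their connected
components, the final state is valid and each of its sets has a saturating flow.
\end{prop}

The division into components changes no sign, slope or flow. Hoefling omits it,
but it is needed. Take $\lambda_0=0$ and a star with six leaves, where $y=1$ at the
center and at two leaves and $y=0$ elsewhere. If we start from the set $\{y=1\}$
and four singletons, the two leaves split off as one disconnected set and the
procedure stops.

\subsection{Outline of the algorithm}

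Start at $\lambda_0=0$ with $\beta=y$, $\tau=0$ and singleton sets, choosing the
signs arbitrarily on edges where $y$ is tied. In each round, adapt the sets by
Proposition \ref{prop:main} and advance to $\min(h,v)>\lambda_0$ by Theorem
\ref{thm:main}. The sets and signs are again a state at the new parameter value,
so every round yields an exact piece of the path.

Hoefling does not prescribe which saturating flow to use, and does not bound the
number of rounds. For completeness we add a rule that does both.

\begin{cor}\label{cor:path}
If each round uses saturating flows with the largest possible $v$, then the
algorithm computes $\beta(\lambda)$ for all $\lambda\ge0$ in finitely many rounds.
\end{cor}

\section{Conclusion}\label{sec:conclusion}

Once the signs between the sets and the capacities within them are treated as one
system of weights, both parts of Hoefling's result have short proofs. The linear
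pieces come from adding a multiple of (\ref{eq:flow}) to (\ref{eq:kkt}), and
termination comes from a cheapest cut. The proofs of Theorem \ref{thm:main} and
Proposition \ref{prop:main} also work with positive edge weights $w_{kl}$ in the
penalty, with $w_{kl}$ and $\lambda w_{kl}$ in place of $1$ and $\lambda$ on each
arc. We make no claim about the extension to general predictor matrices in
Hoefling's supplement, where a change in one set affects the slopes of the others.

\appendix
\section{Supplement: proofs}

\subsection{Proof of Theorem \ref{thm:chain}}

\begin{proof}
We use Theorem \ref{thm:main}. Take as sets the maximal intervals on which $\beta$
is constant, so that $h>\lambda_0$. For a set $\{i,\ldots,j\}$, let $f_{k,k+1}$ run
linearly from $t_{i-1,i}$ at $k=i-1$ to $t_{j,j+1}$ at $k=j$, where
$t_{0,1}=t_{n,n+1}=0$. Then $\dv f=-d$ and $|f_{kl}|\le1$, so (\ref{eq:flow})
holds and $v=\infty$. The sets therefore stay fused up to $h$. If $h$ is finite,
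there are fewer maximal intervals at $h$, and we conclude by induction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
For $\lambda_0\le\lambda\le v$, put $x=\beta+(\lambda-\lambda_0)d$ and
$\sigma=\tau+(\lambda-\lambda_0)f$. Then $x+\dv\sigma=y$ by (\ref{eq:kkt}) and
(\ref{eq:flow}), $\sigma\le\lambda$ by the definition of $v$, and
$\sigma=\lambda t$ on outer arcs. If also $\lambda\le h$, then $x_k>x_l$ occurs
only on outer arcs with $t_{kl}=1$. So (\ref{eq:kkt}) holds, which is the first
claim.

Now let the state be valid and let $\lambda$ be just above $\lambda_0$. Take a
certificate $\hat\sigma$ for $\beta(\lambda)$ and put
$z=\beta(\lambda)-x=\dv(\sigma-\hat\sigma)$. On outer arcs, validity gives
$\hat\sigma=\lambda t=\sigma$. On inner arcs with $z_k>z_l$ we have
$\beta_k(\lambda)>\beta_l(\lambda)$, so $\hat\sigma_{kl}=\lambda\ge\sigma_{kl}$.
Thus
\[
\|z\|^2=\sum_{z_k>z_l}(\sigma_{kl}-\hat\sigma_{kl})(z_k-z_l)\le0.
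\]
Hence $x=\beta(\lambda)$. By validity $x_k>x_l$ whenever $t_{kl}=1$, and so
$h>\lambda_0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}\label{sec:proofprop}

\begin{proof}
There are finitely many states, so an endless run contains a cycle. The cycle
contains a split, because fusions reduce the number of sets. Let $\theta$ be the
largest slope of a set that is split in the cycle. Let $\mu$ be the least value of
$H_\theta$ over all states of the cycle and all subsets of $V$, and let $U$ be a
subset with the fewest elements that attains it.

Call a state of the cycle \emph{good} if $H_\theta(U)=\mu$ there. By
(\ref{eq:add}), for each set $F$ of a good state,
\begin{equation}\label{eq:good}
U\cap F\text{ is a minimizer of }H_\theta\text{ on the subsets of }F
\text{ with the fewest elements.}
\end{equation}
Call a set \emph{mixed} if it meets both $U$ and $V\setminus U$. We claim that a
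step of the cycle that ends in a good state also begins in one, and does not
increase the number of mixed sets.

\emph{Split of $F$ into $R$ and $S$.} Write $H$ and $H'$ for the costs before and
after the step. Only the weights from $S$ to $R$ change. So for $W\subseteq S$, by
$\theta\ge d_F$, (\ref{eq:add}) and (\ref{eq:R}),
\begin{equation}\label{eq:split}
H'_\theta(W)\ge H'_{d_F}(W)=H_{d_F}(R\cup W)-H_{d_F}(R)\ge0.
\end{equation}
Now (\ref{eq:good}) gives $U\cap S=\emptyset$. Hence the cost of $U$ is unchanged,
$S$ is not mixed, and $R$ is mixed only if $F$ was.

\emph{Fusion of $F$ and $G$ along $(k,l)$.} No weight falls, and $a_{lk}$ rises
from $-1$. As $\mu$ is the least cost, the earlier state is good and $(l,k)$ does
not leave $U$. The number of mixed sets can rise only if $U\cap(F\cup G)$ equals
$G$ or $F$. In the first case $(l,k)$ would leave $U$. In the second,
(\ref{eq:good}) gives $H_\theta(F)<0\le H_\theta(G)$ in the earlier state, that
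is, $d_F>\theta\ge d_G$, contrary to the fusion rule.

This proves the claim. Going backwards around the cycle, we see that all its
states are good and that the number of mixed sets never rises. But when a set $F$
of slope $\theta$ is split, (\ref{eq:R}) and (\ref{eq:good}) give $U\cap F=R$, so
the number falls. This contradiction shows that the procedure stops.

In the final state no split applies, so (\ref{eq:flow}) has a solution $f$. No
fusion applies, so each arc with $t_{kl}=1$ has $\beta_k>\beta_l$ or $d_k>d_l$.
Hence $h>\lambda_0$, and Theorem \ref{thm:main} gives
$\beta_k(\lambda)>\beta_l(\lambda)$ on these arcs just above $\lambda_0$. Finally,
summing $d+\dv f=0$ over a component of a set shows that the component has the
same slope as the set. So dividing into components preserves (\ref{eq:flow}) and
gives a valid state.
\end{proof}

We can now check the remark after Definition 2. Run the procedure from the level
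sets of $\beta$. By Theorem \ref{thm:main}, just above $\lambda_0$ the arcs with
$\beta_k(\lambda)>\beta_l(\lambda)$ are exactly those with $t_{kl}=1$ in the final
state, and they satisfy $\beta_k\ge\beta_l$ and $\tau_{kl}=\lambda_0$. Every valid
partition is therefore a valid state, whichever certificate $\tau$ was fixed.

\subsection{Proof of Corollary \ref{cor:path}}

\begin{proof}
The largest $v$ is attained. It equals $\lambda_0+1/u$, with $1/0=\infty$, where
$u$ solves the linear program of minimizing $u\ge0$ subject to (\ref{eq:flow}) and
$f_{kl}-1\le u(\lambda_0-\tau_{kl})$ on all arcs.

It suffices to show that no two rounds use the same sets and signs. This is the
usual interpolation argument (compare \citet{Kirisits2019}, Lemma 3.3). Suppose
that the rounds starting at $\lambda_0$ and at $\lambda^*>\lambda_0$ do. Take
$\lambda'>\lambda^*$ within the later round, and let $\tau'$ be its certificate.
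Summing (\ref{eq:kkt}) over a set $F$ shows that, at both $\lambda=\lambda_0$ and
$\lambda=\lambda'$, the solution on $F$ is $|F|^{-1}\sum_{k\in F}y_k+\lambda d_F$.
So $\beta(\lambda')=\beta+(\lambda'-\lambda_0)d$. Since this vector respects the
signs, $h\ge\lambda'$ in the earlier round. Moreover,
$f=(\tau'-\tau)/(\lambda'-\lambda_0)$ satisfies (\ref{eq:flow}) at $\lambda_0$ and
has $v\ge\lambda'$. The earlier round would thus have advanced past $\lambda^*$, a
contradiction.
\end{proof}

\end{document}
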